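# CROSS-LAYER COUPLING: BEATING FEDERATED AVERAGING REQUIRES QUADRATICALLY MANY BITS BETWEEN LAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated servers usually aggregate each layer of a model on its own. Fed3DLoRA reports gains from aggregating layers jointly, but experiments cannot exclude that a better layer-wise rule would do as well. We determine how much information must pass between layers when clients share a solution and participate arbitrarily. Each layer sees its own block of every update exactly and has unlimited memory, computation and shared randomness. Averaging incurs at most $4/\varepsilon^2$ rounds with updates of size $\varepsilon$, whereas a fully coupled server with $d$ parameters incurs $O(d\log(1/\varepsilon))$. We prove that, with at least three layers and $\log(1/\varepsilon)\lesssim d\le\varepsilon^{-2}$, no rule improves on the averaging bound by more than a constant factor unless its layers exchange $\Omega(d^2)$ bits. With $b\le d$ bits per round, the optimal number of rounds is $\min\{\varepsilon^{-2},d^2/b\}$, up to a factor $O(\log^2(1/\varepsilon))$. We also give a client population that the rank-one consensus of Fed3DLoRA solves in one round, while every layer-wise rule needs exponentially many rounds in the dimension.

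## 1 INTRODUCTION

In federated fine-tuning, clients adapt a shared model and a server combines their updates (McMahan et al., 2017). Most servers do this one weight matrix at a time (Bai et al., 2024; Cho et al., 2024). Adaptive optimisers have the same structure: the step that Adam or Shampoo takes in a layer depends only on the gradients of that layer (Reddi et al., 2021; Gupta et al., 2018).

Fed3DLoRA (Anonymous, 2026) departs from this design. It stacks the updates of several layers and computes a consensus under metrics derived from the stacked updates. Its authors report gains of 0.23–0.95 accuracy points over a layer-wise control. Their analysis treats the consensus as a perturbation of the mean, so it cannot show an advantage, and their control is only one layer-wise rule. Two questions remain. Can coupling achieve something that no layer-wise rule can? If so, how much coupling is needed?

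A lower bound has to overcome a specific obstacle: layers can communicate through the clients. A change in the weights of one layer alters the updates returned for the others, and with exact arithmetic this channel has unbounded capacity. Counting the bits exchanged inside the server is therefore not enough.

We close this channel with *masked client updates*. Each group of layers receives a weak signal hidden in Gaussian noise. The noise is correlated across groups so that it cancels exactly in the direction of the solution. The full update is then a valid cutting plane, while each part of it is almost uninformative. We make three contributions.

(1) We prove that beating averaging requires $\Omega(d\min\{d,\varepsilon^{-2}\})$ bits between layers, even for randomised rules (Theorem 1). This determines the trade-off between rounds and cross-layer bandwidth up to logarithms (Corollary 1).

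(2) We show that two layers that do not read each other's updates already force a cost of order $\varepsilon^{-2}$ client updates under independent sampling. On the same population, the rank-one consensus of Fed3DLoRA finds the solution in one round (Theorem 2).

(3) We give counterparts outside federated learning: a quadratic lower bound for a single fixed convex objective (Theorem 3), and $\Omega(\sqrt T)$ regret for layer-wise online least squares in dimension $O(\log T)$ (Corollary 2).

## 2 LAYER-WISE AGGREGATION SYSTEM

**Objective.** The adapter $x\in\mathbb R^d$ consists of $L$ layers of equal size. In round $t$ the server broadcasts $x^t$. A scheduler, which may observe the broadcasts, chooses a cohort of $C$ anonymous clients with weights $w_k\ge0$ summing to one. Client $k$ returns an update $g_k^t$, the difference between its trained adapter and $x^t$.

We assume a *common solution*: there is an unknown $\theta$ with $\|\theta\|\le1$ from which local training never moves away. Equivalently,

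$$\langle g_k^t,\theta-x^t\rangle\ \ge\ \tfrac12\|g_k^t\|^2. \tag{1}$$

This holds for any number of sufficiently small gradient steps on smooth convex losses minimised at $\theta$. A round is *active* if $\sum_kw_k\|g_k^t\|^2\ge\varepsilon^2$. The server wants few active rounds.

**Rules and bandwidth.** A *rule* has one processor per layer, which chooses that layer's part of $x^t$. A processor sees its own block of every past update exactly. It also sees the following public information:

- the round number, the weights and the full norms $\|g_k^t\|$;
- a shared random string;
- a board on which the processors write bits between rounds.

The public information determines who writes next and when an exchange ends. Memory and computation are unrestricted. A rule has *bandwidth* $b$ if it always writes at most $bt$ bits in its first $t$ rounds. It is *layer-wise* if $b=0$.

We write $N_b(\varepsilon)$ for the smallest worst-case expected number of active rounds among rules of bandwidth $b$. Throughout, $c>0$ is a sufficiently small absolute constant and $K$ a sufficiently large one.

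## 3 MASKED CLIENT UPDATES

The hard clients are linear classifiers with a squared hinge loss. Given $\theta$, the population consists of the zero loss and the losses

$$f_v(x)=\tfrac12\big(\varepsilon-\langle v,x\rangle\big)_+^2,\qquad \|v\|=1,\quad\langle v,\theta\rangle\ge\varepsilon. \tag{2}$$

All of them vanish at $\theta$. If $\langle v,x^t\rangle=0$, then one or more gradient steps of size one return the update $\varepsilon v$. A cohort of copies of this client makes the round active. The scheduler must keep finding such vectors $v$ without revealing $\theta$ to any layer.

We hide $\theta$ in a random subspace (§3.1) and retire the directions of that subspace which the server discovers (§3.2). The remaining directions are masked (§3.3), and the result is normalised (§3.4).

### 3.1 HIDDEN TARGET AND FREE SUBSPACE

Let $L\ge3$. Split the layers into three groups with at least $d/5$ coordinates each, and put $n=\lfloor d/5\rfloor-2$. Each group has $n$ *main* coordinates and two *padding* coordinates. Updates vanish elsewhere. Set

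$$J=\big\lfloor10^{-4}\min\{n,\varepsilon^{-2}\}\big\rfloor,\qquad \delta=35\,\varepsilon\sqrt{nJ}. \tag{3}$$

Draw independent matrices $G_1,G_2,G_3\in\mathbb R^{n\times5J}$ with i.i.d. $N(0,1/n)$ entries, and an independent $h\sim N(0,I_{5J})$. The target $\theta$ equals $G_ih/(10\sqrt J)$ on the main coordinates of group $i$ and is zero elsewhere.

The scheduler maintains a *free subspace* $F$, initially $\mathbb R^{5J}$, and a unit vector $q\in F$ with $\langle q,h\rangle\ge1/2$. It selects $q$ by *tests*. A test takes a unit vector $u\in F$ that is a fixed function of $F$. If $|\langle u,h\rangle|\ge1/2$, it sets $q=\operatorname{sign}(\langle u,h\rangle)u$. Otherwise it replaces $F$ by $F\cap u^\perp$ and tests again.

### 3.2 RETIRING EXPOSED DIRECTIONS

Let $z_i\in\mathbb R^n$ be the main part of the current broadcast in group $i$. Let $Q_i$ be the orthogonal projector onto $(G_iF^\perp)^\perp$, and define

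$$\hat z_i=\frac{Q_iz_i}{\|Q_iz_i\|},\qquad P_i=Q_i-\hat z_i\hat z_i^\top, \tag{4}$$

with $\hat z_i=0$ if $Q_iz_i=0$. The projector $P_i$ annihilates both $z_i$ and $G_iF^\perp$.

Write $\Pi_F$ for the projector onto $F$. While some group has $\|\Pi_FG_i^\top\hat z_i\|>0.4$, the scheduler performs a *switch*, charged to that group:

1. From a fixed $\frac12$-net of the unit sphere of $F$, of size at most $5^{5J}$, choose $p$ with
$$\langle G_ip,\hat z_i\rangle\ge1/3. \tag{5}$$
Such a $p$ exists because unit vectors within distance $\frac12$ have inner product at least $\frac78$.
2. Replace $F$ by $F\cap\{p,q\}^\perp$, select a new $q$, and recompute (4).

### 3.3 MASKS THAT CANCEL ACROSS GROUPS

When no further switch is needed, let $S_i=G_i^\top P_iG_i$. This matrix is supported on $F$, and we regard it as an operator on $F$. Suppose that all singular values of each $G_i$ lie in $[0.9,1.1]$. For a unit vector $u\in F$,

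$$\|Q_iG_iu\|=\min_{u'\in F^\perp}\|G_i(u-u')\|\ge0.9,\qquad|\langle\hat z_i,G_iu\rangle|\le0.4.$$

Hence $0.65\,I\preceq S_i\preceq1.21\,I$ on $F$. In particular, $S_i+S_j-S_l\succeq0$ whenever $\{i,j,l\}=\{1,2,3\}$.

Draw independent $Z_{12},Z_{23},Z_{31}$ with $Z_{ij}\sim N\big(0,\frac12(S_i+S_j-S_l)\big)$, and put

$$Y_1=Z_{12}-Z_{31},\qquad Y_2=Z_{23}-Z_{12},\qquad Y_3=Z_{31}-Z_{23}.$$

Then $Y_i\sim N(0,S_i)$ and $Y_1+Y_2+Y_3=0$. Draw $\zeta_i$ from the law of a standard Gaussian vector in $\mathbb R^n$ conditioned on $G_i^\top P_i\zeta_i=Y_i$. Given the past, the matrices and $h$, each $\zeta_i$ on its own is standard Gaussian. Finally, set

$$\nu_i=\delta P_iG_iS_i^{-1}q,\qquad \xi_i=\nu_i+\zeta_i,\qquad a_i=P_i\xi_i. \tag{6}$$

Since $G_i^\top a_i=\delta q+Y_i$ and $\|\nu_i\|^2=\delta^2q^\top S_i^{-1}q$, we obtain

$$\langle a_i,z_i\rangle=0,\qquad\sum_iG_i^\top a_i=3\delta q,\qquad\|\nu_i\|^2\le2\delta^2\le n. \tag{7}$$

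### 3.4 PADDING AND HALTING

The construction *halts* as soon as one of the following occurs:

- **(H1)** some $G_i$ has a singular value outside $[0.9,1.1]$;
- **(H2)** some $\|\zeta_i\|$ exceeds $2\sqrt n$;
- **(H3)** a $(4J+1)$-th test is called for;
- **(H4)** the vector $p$ of the $J$-th switch has been chosen.

Each test accounts for at most one lost dimension of $F$, and each switch for at most one more. Thus $F\ne\{0\}$ whenever a test is run. After halting, the scheduler uses the zero loss.

Before halting, $\|a_i\|\le3\sqrt n$. Append to $a_i$ a padding vector in $\mathbb R^2$ of length $(9n-\|a_i\|^2)_+^{1/2}$. Its direction is a fixed function of the broadcast's padding part in group $i$ and is orthogonal to that part. Concatenate the three groups and divide by $\sqrt{27n}$ to obtain $v^t$. By (3) and (7),

$$\|v^t\|=1,\qquad\langle v^t,x^t\rangle=0,\qquad\langle v^t,\theta\rangle=\frac{3\delta\langle q,h\rangle}{10\sqrt{27nJ}}\ge\varepsilon. \tag{8}$$

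The scheduler fills the cohort with equally weighted copies of $f_{v^t}$. Every round before halting is active, and all public norms equal $\varepsilon$.

### 3.5 THEORETICAL PROPERTIES AND COMPLEXITY

We first record two upper bounds. They adapt the perceptron argument (Novikoff, 1962) and the centre-of-gravity method (Levin, 1965). The matching lower bound is our main result. Proofs are in Appendix B.

**Proposition 1 (Averaging).** *The layer-wise rule $x^1=0$, $x^{t+1}=x^t+\frac12\sum_kw_kg_k^t$ has at most $4/\varepsilon^2$ active rounds.*

**Proposition 2 (Coupled cutting planes).** *For $\varepsilon\le\frac12$ and $b>0$, some rule of bandwidth $b$ writes $O(d^2\log^2(1/\varepsilon))$ bits in total and has*
$$O\big(d\log(1/\varepsilon)+d^2\log^2(1/\varepsilon)/b\big)$$
*active rounds.*

**Theorem 1 (Quadratic coupling is necessary).** *Let $L\ge3$, $\varepsilon\le c$, $d\ge K\log(1/\varepsilon)$ and $T\le c/\varepsilon^2$. Consider any rule, possibly randomised, that writes at most*
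$$B\le c\,d\min\{d,\varepsilon^{-2}\}$$
*bits in its first $T$ rounds. There are a target $\theta$ with $\|\theta\|\le1$ and a scheduler for the population (2) such that, with probability at least $0.9$, (8) holds for every $t\le T$. In particular, all $T$ rounds are active.*

**Corollary 1 (Rounds against bandwidth).** *Under the same conditions on $L,\varepsilon,d$, and for $0\le b\le d$,*

$$\Omega\Big(\min\Big\{\frac1{\varepsilon^2},\frac{d^2}b\Big\}\Big)\ \le\ N_b(\varepsilon)\ \le\ O\Big(\min\Big\{\frac1{\varepsilon^2},\frac{d^2\log^2(1/\varepsilon)}b\Big\}\Big). \tag{9}$$

Thus $N_0(\varepsilon)=\Theta(\varepsilon^{-2})$, and averaging is optimal among all layer-wise rules. For $d=\Theta(\log(1/\varepsilon))$, unrestricted coupling needs only $O(\log^2(1/\varepsilon))$ active rounds, so the gap is exponential.

When $d\le\varepsilon^{-2}$, the lower bound does not weaken as the total budget grows from zero to $cd^2$ bits. Up to word length, $d^2$ bits is the size of a full cross-layer second-moment matrix.

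## 4 CONSEQUENCES AND VARIANTS

### 4.1 EXISTING SERVER RULES

Table 1 classifies server rules by their cross-layer traffic. In Theorem 1 the Gram matrix of a cohort is constant, so supplying it for free does not help. The $\Omega(\varepsilon^{-2})$ bound therefore also covers the FedExP step size (Jhunjhunwala et al., 2023) and cosine-based client weights.

**Table 1: Worst-case active rounds under the conditions of Corollary 1.**

| Traffic between layers | Examples | Active rounds |
|---|---|---|
| None | Per-matrix averaging and SVD, layer-wise consensus, server momentum, Adam, Shampoo | $\Omega(\varepsilon^{-2})$ |
| $b\le d$ bits per round | Shared inner products or sketches | $\Omega(\min\{\varepsilon^{-2},d^2/b\})$ |
| Unrestricted | Proposition 2 | $O(d\log(1/\varepsilon))$ |

Rank truncation plays no part in these bounds. The construction can be placed in $r$ rows of each adapted matrix, with $d$ counting the entries of those rows. The target and all updates then have rank at most $r$ in every layer.

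### 4.2 TWO LAYERS AND INDEPENDENT SAMPLING

We now replace the scheduler by independent sampling. A *population* is a distribution over update maps $x\mapsto g(x)$ that satisfy (1). Each cohort consists of $C$ fresh independent draws with equal weights.

The rank-one consensus of Anonymous (2026, Proposition 5), applied to the stacked updates, is

$$g^\star=\Big(\sum_kw_kM_k\Big)^{-1}\sum_kw_kM_kg_k,\qquad M_k=\lambda I+\mu v_kv_k^\top, \tag{10}$$

where $\lambda,\mu>0$ and $v_k=g_k/\|g_k\|$, with $v_k=0$ for a zero update.

**Theorem 2 (One unread pair suffices).** *Let $L\ge2$, $\varepsilon\le c$ and $d/L\ge K\log(1/\varepsilon)$. There is a distribution over unit targets $\theta$ and populations with the following properties.*

*(a) Suppose that the board is unused, and that the processors of layers 1 and 2 may read the updates of every layer except each other's. For every such rule, with probability at least $0.9$, the first $\lfloor c/(C\varepsilon^2)\rfloor$ rounds are active.*

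*(b) If $C\ge K\log(1/\varepsilon)$ and $x^1=0$, then with probability at least $0.9$ the first-round consensus (10) tends to $\theta$ as $\lambda\to0$.*

For $L=2$ and $C,d=\Theta(\log(1/\varepsilon))$, this compares one round of cross-layer consensus with $e^{\Omega(d)}$ rounds for every layer-wise rule. Part (a) also covers rules that read only a window of neighbouring layers. It applies to Fed3DLoRA itself when the two hard matrices belong to different projection families, since that method aggregates the families independently.

### 4.3 A FIXED CONVEX OBJECTIVE

Suppose next that all clients hold the same convex function on $[-1,1]^d$. Each processor receives its exact block of a subgradient at $x^t$. Here norms are not free: $B$ counts all public bits, including any rounded norms or loss values.

**Theorem 3 (Fixed objective).** *Let $L\ge2$, $d\ge K$ and $\varepsilon\le d^{-K}$. Suppose that a deterministic rule makes $T$ queries in $[-1,1]^d$, uses at most $B$ public bits, and satisfies*
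$$B+T\log_2d\le c\,d^2\log(1/\varepsilon).$$
*Then there are a $1$-Lipschitz convex function and a fixed subgradient oracle for which no query is $\varepsilon$-optimal.*

A deterministic layer-wise optimiser therefore needs $\Omega(d^2)$ exact subgradients at this accuracy, whereas a coupled one needs $O(d\log(1/\varepsilon))$. For $\log_2d\le b\le d$, the resulting bound $\Omega(d^2\log(1/\varepsilon)/b)$ is tight up to one factor of $\log(1/\varepsilon)$ (Appendix D).

### 4.4 ONLINE LEAST SQUARES

A learner commits to $x^t$ and then suffers the loss $\frac12(\langle\phi_t,x^t\rangle-y_t)^2$. An adaptive adversary chooses $\|\phi_t\|\le1$ and $|y_t|\le1$. Afterwards each processor sees its block of $\phi_t$, the label and the prediction.

**Corollary 2 (Layer-wise regret).** *Let $L\ge3$, $T\ge K$ and $d\ge K\log T$. Every learner that writes at most $c\,d\min\{d,T\}$ bits has expected regret $\Omega(\sqrt T)$ against the unit ball for some adversary.*

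Online Newton Step has regret $O(d\log T)$ in this setting (Hazan et al., 2007). No method that computes each layer's weights from that layer's gradients can retain this guarantee.

## 5 RELATED WORK

Boudou et al. (2026) show that only positively affine aggregation preserves monotonicity for all convex inputs. Their result concerns the form of a memoryless rule, while ours restrict only the information available to it. Gupta et al. (2017) obtain logarithmic regret for a diagonal Online Newton Step under coordinate-wise exp-concavity. Corollary 2 shows that ordinary exp-concavity is insufficient for every coordinate-wise learner. Our restriction resembles that of uncoupled dynamics in games (Hart & Mas-Colell, 2003).

Communication lower bounds for optimisation usually divide the objective or the constraints among the parties (Tsitsiklis & Luo, 1987; Vempala et al., 2020; Ghadiri et al., 2024), or limit the bits supplied by the oracle (Basu et al., 2025). Chen et al. (2016) bound communication rounds for a restricted class of feature-partitioned algorithms. In our model exact gradient blocks are free, and the problem can be solved without writing any bit. We bound the communication needed to solve it faster.

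The closest results in form are memory–query trade-offs (Marsden et al., 2022; Blanchard et al., 2023; Menart et al., 2026; Yu & Blanchard, 2026). In particular, Blanchard (2024) shows that gradient descent is nearly optimal for feasibility problems among algorithms with nearly linear memory. Those bounds do not apply to our processors, whose memory is unlimited. Theorem 3 adapts the hard function of Marsden et al. and the adaptive, discretised pieces of Blanchard et al. (2023). The cancelling masks of §3.3 follow the pattern of secure aggregation (Bonawitz et al., 2017), and couplings with prescribed marginals and a constant sum are studied as joint mixability (Wang & Wang, 2016). To our knowledge, their use to stop layers from signalling through an oracle is new.

## 6 CONCLUSION

When clients share a solution and participate arbitrarily, averaging is an optimal layer-wise rule. Coupling the layers can be exponentially faster, but any gain beyond a constant factor requires quadratically many bits.

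These are worst-case statements, and they do not explain the size of the gains measured on language models. The separation in Theorem 1 appears when $\varepsilon^{-2}\gg d\log(1/\varepsilon)$. Its scheduler is adaptive, although for a deterministic rule it yields a fixed client sequence. In Theorem 2 a client's training example depends on the adapter it downloads. It remains open whether Theorem 1 holds for two layers and whether the logarithmic gap in (9) can be closed.

## APPENDIX OVERVIEW

Appendix A collects the probabilistic tools. Appendix B proves Propositions 1–2, Theorem 1 and both corollaries. Appendices C and D prove Theorems 2 and 3.

## A PROBABILISTIC TOOLS

We use Hoeffding's inequality and two standard Gaussian bounds (Davidson & Szarek, 2001).

- If $\zeta\sim N(0,I_n)$, then $\Pr(\|\zeta\|>\sqrt n+s)\le e^{-s^2/2}$.
- For $r\le n$, all singular values of an $n\times r$ standard Gaussian matrix lie within $\sqrt r+s$ of $\sqrt n$, except with probability $2e^{-s^2/2}$.

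**Lemma 1 (Removing a small drift).** *Let $\zeta^1,\dots,\zeta^T$ be i.i.d. standard Gaussian vectors, independent of a random element $W$. Let $\xi^t=\zeta^t+\nu^t$, where $\nu^t$ is a function of $(W,\xi^1,\dots,\xi^{t-1})$ with $\|\nu^t\|\le\rho$. Let $\Pr_0$ be the law under which the $\xi^t$ are instead i.i.d. standard Gaussian and independent of $W$. Every event $E$ determined by $(W,\xi^1,\dots,\xi^T)$ satisfies*
$$\Pr(E)\le e^{T\rho^2/2}\,{\Pr}_0(E)^{1/2}.$$

*Proof.* The likelihood ratio is $\Lambda=\prod_t\exp(\langle\nu^t,\xi^t\rangle-\|\nu^t\|^2/2)$. Under $\Pr_0$, the square of the $t$-th factor has conditional mean $e^{\|\nu^t\|^2}$. Hence $\mathbb E_0\Lambda^2\le e^{T\rho^2}$, and the Cauchy–Schwarz inequality gives the claim. □

## B PROOFS OF THE MAIN RESULTS

### B.1 PROOFS OF PROPOSITIONS 1–2

Write $\bar g=\sum_kw_kg_k$ and $e=\theta-x^t$.

*Proof of Proposition 1.* By (1) and Jensen's inequality,
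$$\|e-\tfrac12\bar g\|^2=\|e\|^2-\langle\bar g,e\rangle+\tfrac14\|\bar g\|^2\le\|e\|^2-\tfrac14\sum_kw_k\|g_k\|^2.$$
The squared error starts at no more than one, never increases, and falls by at least $\varepsilon^2/4$ in each active round. □

*Proof of Proposition 2.* All processors keep the same convex body, initially the ball of radius two, and broadcast its centroid $x$. The public norms tell them which rounds are active.

In an active round with no transmission pending, they round $\bar g$ to a vector $\tilde g$ on the grid of mesh $\varepsilon^2/(16\sqrt d)$. They write $\tilde g$ on the board at the permitted rate, keeping $x$ unchanged in the meantime. They then intersect the body with $\{y:\langle\tilde g,y-x\rangle\ge0\}$.

We have $\|e\|\le3$, so (1) gives $\|\bar g\|\le6$. Also $\|\tilde g-\bar g\|\le\varepsilon^2/32$ and $\|\tilde g\|\le7$. The $d$ integers describing $\tilde g$ have mean absolute value at most $112/\varepsilon^2$. By concavity of the logarithm, a prefix code for them uses $O(d\log(1/\varepsilon))$ bits.

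If $\|y-\theta\|\le\varepsilon^2/32$, then
$$\langle\tilde g,y-x\rangle\ge\tfrac12\varepsilon^2-\tfrac3{32}\varepsilon^2-\tfrac7{32}\varepsilon^2>0.$$
This ball therefore survives every cut. A half-space through the centroid retains at most a fraction $1-1/\mathrm e$ of the volume (Grünbaum, 1960), so there are $O(d\log(1/\varepsilon))$ cuts. Each accounts for $O(1+d\log(1/\varepsilon)/b)$ active rounds. □

### B.2 PROOF OF THEOREM 1

Fix the rule's random string. All estimates below are uniform in it. For small $c$ and large $K$, both $n$ and $J$ exceed any prescribed absolute constant, and

$$B\le\frac{nJ}{1000},\qquad T\delta^2\le\frac{nJ}{1000},\qquad\ln(243\,T)\le\frac n{1000},\qquad5J\ln5\le\frac n{1000}. \tag{11}$$

By (8), it suffices to bound the probability that the construction halts by round $T$ or that $\|\theta\|>1$. After halting, extend each sequence $(\zeta_i^t)_t$ by fresh standard Gaussian vectors.

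*Step 1: the failures other than (H4).* By Appendix A, (H1) has probability at most $6e^{-n/400}$, and (H2) has probability at most $3Te^{-n/2}$. Except with probability $e^{-5J/2}$ we have $\|h\|\le2\sqrt{5J}$. Outside (H1), this gives $\|\theta\|\le2.2\sqrt{15}/10<1$.

Every tested vector is removed from $F$ before the next test, so the tested vectors are orthonormal. The construction uses $h$ only through the tests. Each new value $\langle u,h\rangle$ is therefore standard Gaussian given the past, and it is accepted with probability greater than $0.6$. Event (H3) requires fewer than $J$ acceptances in $4J$ tests. By Hoeffding's inequality, it has probability at most $e^{-J/2}$.

*Step 2: records.* To a run that ends in (H4) by round $T$, associate a *record* consisting of:

- the board, padded to $B$ bits;
- the round, the charged group and the net index of each of the $J$ switches;
- the outcome of each test, which is $+$, $-$ or rejection.

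There are at most $2^B(3T\cdot5^{5J})^J3^{4J}$ records. By (11), this number is at most $e^{3nJ/1000}$.

A record determines $F$ and $q$ at every stage. In particular, it determines the free subspace $F_j$ just before switch $j$ and the vector $p_j\in F_j$ chosen at that switch. The subspaces $F_j$ decrease, and $p_j\perp F_{j+1}$.

Fix a record that can occur. Fix also a group $i$ to which it charges at least $J/3$ switches.

*Step 3: replaying one group.* Given the entire past and $G_i$, the vector $\zeta_i^t$ is standard Gaussian. Hence $(\zeta_i^t)_{t\le T}$ is an i.i.d. sequence independent of $G_i$, although it is correlated with the noise of the other groups.

Using only $G_i$, this sequence and the record, define a *replay* of group $i$ up to the last switch. Read the board, $F$ and $q$ from the record, and set all public norms to $\varepsilon$. Compute the group's broadcasts from its own past update blocks. Compute its update blocks by (4), (6) and the padding rule, ignoring the halting conditions. Whenever $S_i\succeq\frac12I$ fails on $F$, use $\nu_i=0$ in (6).

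In the replay, $\nu_i^t$ is a function of $(G_i,\xi_i^1,\dots,\xi_i^{t-1})$, and $\|\nu_i^t\|^2\le2\delta^2$. If the actual run has the fixed record, induction on $t$ shows that the replay agrees with it in group $i$.

Let $E$ be the event that the replay satisfies (5) at every switch charged to $i$. The record has probability at most $\Pr(E)$. Lemma 1, with $W=G_i$, gives

$$\Pr(E)\le e^{T\delta^2}\,{\Pr}_0(E)^{1/2}. \tag{12}$$

*Step 4: the replay without drift.* Under $\Pr_0$, the vectors $\xi_i^t$ are independent of $G_i$. Let $\mathcal G_j$ be the $\sigma$-field generated by all the $\xi_i^t$ and by the restriction of $G_i$ to $F_j^\perp$.

Given the $\xi_i^t$, the updates before switch $j$ depend on $G_i$ only through the projectors $Q_i$. These projectors are $\mathcal G_j$-measurable, and so is the vector $\hat z_i$ at switch $j$. The events (5) for earlier switches are also $\mathcal G_j$-measurable, because their vectors $p$ lie in $F_j^\perp$.

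Since $p_j$ is a fixed unit vector of $F_j$, the vector $G_ip_j\sim N(0,I/n)$ is independent of $\mathcal G_j$. Therefore
$${\Pr}_0\big(\langle G_ip_j,\hat z_i\rangle\ge\tfrac13\ \big|\ \mathcal G_j\big)\le e^{-n/18}.$$
Multiplying over the switches charged to $i$ gives $\Pr_0(E)\le e^{-nJ/54}$.

*Conclusion.* Combine this estimate with (11) and (12), and sum over the records:
$$\Pr(\text{H4})\le\exp\Big(nJ\Big(\frac4{1000}-\frac1{108}\Big)\Big)\le e^{-nJ/200}.$$
Together with Step 1, the total failure probability is at most $0.1$. Average over the rule's random string, which is independent of $(G_1,G_2,G_3,h)$. Some fixed value of $(G_1,G_2,G_3,h)$ then has conditional success probability at least $0.9$. Success includes $\|\theta\|\le1$, so this value supplies the target and the scheduler. □

### B.3 PROOFS OF THE COROLLARIES

*Proof of Corollary 1.* Propositions 1 and 2 give the upper bound. For the lower bound, take $T=\lfloor c\min\{\varepsilon^{-2},d^2/b\}\rfloor$, with $d^2/0=\infty$. Since $b\le d$, we have $bT\le c\,d\min\{d,\varepsilon^{-2}\}$. Theorem 1 gives $N_b(\varepsilon)\ge0.9\,T$. □

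*Proof of Corollary 2.* Let $c_1$ be the small constant of Theorem 1, and take $\varepsilon=\sqrt{c_1/T}$. Use the labels $y_t=1$. Use the features $\phi_t=v^t$ until halting and $\phi_t=0$ afterwards.

Before halting, every prediction is zero by (8). Labels and predictions thus carry no information, and Theorem 1 applies. With $s=\langle v^t,\theta\rangle\in[\varepsilon,1]$, the regret of such a round against $\theta$ is $\frac12-\frac12(1-s)^2\ge\varepsilon/2$. Later rounds contribute zero. The expected regret is at least $0.45\,\varepsilon T$. □

## C PROOF OF THEOREM 2

Two masks can cancel only if their variances agree exactly. The next lemma lets each layer fix its variance without knowing its target. Let $\omega_1,\omega_2,\omega_3\in\mathbb R^2$ be unit vectors at angles of $120^\circ$.

**Lemma 2.** *For every $z\in\mathbb R^2$ with $\|z\|\le\frac14$, there is a matrix $A_z$ with $\|A_z\|\le4$ and $\|A_z(\omega_j-z)\|=1$ for $j=1,2,3$. One may take $A_0=I$.*

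*Proof.* The numbers $\beta_j=(1+2\langle z,\omega_j\rangle)/3$ lie in $[\frac16,\frac12]$ and sum to one. They satisfy $\sum_j\beta_j(\omega_j-z)=0$, which is, up to scale, the only linear relation among these three vectors.

The $\beta_j$ obey the triangle inequalities, so there are unit vectors $e_j\in\mathbb R^2$ with $\sum_j\beta_je_j=0$. Hence a linear map $A_z$ sends each $\omega_j-z$ to $e_j$. The triangle with vertices $\omega_j-z$ contains the centred disc of radius $\frac14$ and is mapped into the unit disc. Thus $\|A_z\|\le4$. □

*Target.* Let $m=\lceil K_0\log(1/\varepsilon)\rceil$ for a large absolute constant $K_0$, and take $K$ large relative to $K_0$. In each layer $i\in\{1,2\}$, use $m$ pairs of main coordinates and one padding coordinate. The target and all updates vanish elsewhere.

Let $\vartheta_i\in\mathbb R^{2m}$ have independent blocks, each uniform on $\{\omega_1,\omega_2,\omega_3\}$. Put $\theta_i=(\vartheta_i/\sqrt{2m},\,0)$, so that $\|\theta\|=1$. Let $z_i$ be $\sqrt{2m}$ times the main part of the broadcast in layer $i$. Set $\delta=16\varepsilon\sqrt m$, and assume $\varepsilon\le1/80$.

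*Population.* A client consists of independent $\gamma\sim N(0,1)$ and $\zeta_1',\zeta_2'\sim N(0,I_{2m})$. Call layer $i$ *near* if $\|z_i\|^2\le m/32$, and *far* otherwise.

If layer $i$ is near, then $m'\ge m/2$ blocks of $z_i$ have norm at most $\frac14$. Let $A$ be block diagonal, equal to $\sqrt{m/m'}$ times the matrix of Lemma 2 on those blocks and zero on the others. Then $A$ depends only on $z_i$, and $\|A\|^2\le32$. The vector $u_i=A(\vartheta_i-z_i)/\sqrt m$ has norm one for every value of $\vartheta_i$. Set
$$\xi_i=\big(\delta+(-1)^i\gamma\big)u_i+(I-u_iu_i^\top)\zeta_i',\qquad a_i=A^\top\xi_i.$$
Then $\xi_i\sim N(\delta u_i,I)$ and
$$\langle a_i,\vartheta_i-z_i\rangle=\sqrt m\,\big(\delta+(-1)^i\gamma\big). \tag{13}$$

If layer $i$ is far, set $a_i=-16\sqrt m\,z_i/\|z_i\|$ and $\xi_i=\zeta_i'$.

Append to $a_i$ a padding entry of magnitude $(256m-\|a_i\|^2)_+^{1/2}$. Its sign is opposite to that of the broadcast's padding entry, and positive if that entry is zero. Multiply by $\varepsilon/(16\sqrt{2m})$ and concatenate the two layers to obtain a candidate $g$. The client returns $g$ if
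$$\|g\|=\varepsilon\quad\text{and}\quad\langle g,\theta-x\rangle\ge\varepsilon^2, \tag{14}$$
and returns zero otherwise. Thus (1) always holds.

*When the candidate is returned.* Suppose that $|\gamma|\le\sqrt m$, that both $\|\xi_i\|^2\le8m$, and that each far layer satisfies
$$\langle z_i/\|z_i\|,\vartheta_i\rangle\le\sqrt m/10. \tag{15}$$
Then $\|a_i\|^2\le256m$, so $\|g\|=\varepsilon$. For a far layer,
$$\langle a_i,\vartheta_i-z_i\rangle\ge16m\big(32^{-1/2}-0.1\big)\ge1.2\,m\ge m+\delta\sqrt m.$$
With (13), this shows that $\sum_i\langle a_i,\vartheta_i-z_i\rangle\ge2\delta\sqrt m$ for every combination of near and far layers. The padding contributes a non-negative amount. Hence $\langle g,\theta-x\rangle\ge\varepsilon\cdot2\delta\sqrt m/(32m)=\varepsilon^2$, and (14) holds.

*Proof of (a).* Let $T=\lfloor c/(C\varepsilon^2)\rfloor$, and fix the rule's random string. Consider the auxiliary run in which clients always return their candidates and all public norms are reported as $\varepsilon$. It agrees with the real run until (14) first fails.

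The conditions on $\gamma$ and $\xi_i$ fail for some client with probability at most $4CTe^{-m/2}$.

In the auxiliary run, the broadcasts of layer $i$ are functions of that layer's earlier vectors $\xi_i$. Apply Lemma 1 to these $CT$ vectors, with $W=\vartheta_i$ and $\rho=\delta$. Under $\Pr_0$, the broadcasts are independent of $\vartheta_i$. By Hoeffding's inequality, (15) then fails in a given round with probability at most $e^{-m/200}$. So in the auxiliary run, (15) fails for layer $i$ in some round with probability at most
$$e^{CT\delta^2/2}\sqrt T\,e^{-m/400}\le\sqrt T\,e^{128cm-m/400}\le\sqrt T\,e^{-m/800}.$$
Since $CT\le\varepsilon^{-2}$, the failure probabilities sum to less than $0.1$ for large $K_0$.

*Proof of (b).* At $x^1=0$, both layers are near and $A=I$. Every non-zero update satisfies $\langle g_k,\theta\rangle=\varepsilon^2=\|g_k\|^2$, so $g_k=v_kv_k^\top\theta$ for all $k$. With $\Sigma=\sum_kw_kv_kv_k^\top$, equation (10) becomes
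$$g^\star=(\lambda+\mu)(\lambda I+\mu\Sigma)^{-1}\Sigma\,\theta.$$
As $\lambda\to0$, this tends to the projection of $\theta$ onto the span of the updates. It remains to show that the updates span all $4m+2$ coordinates in use.

The pair $(\xi_1,\xi_2)$ has a density on the affine hyperplane $\langle\xi_1,u_1\rangle+\langle\xi_2,u_2\rangle=2\delta$. Consider the convex, relatively open part where both $\|\xi_i\|^2<256m$. There, every linear functional of $g$ is a real-analytic function of $(\xi_1,\xi_2)$.

Suppose that such a function vanishes identically. The padding entry of layer $i$ is strictly concave when $\xi_i$ varies orthogonally to $u_i$, so its coefficient must be zero. What remains is a linear function that vanishes on an affine hyperplane missing the origin, and it must be zero too.

A non-zero analytic function vanishes only on a null set. A non-zero update therefore lies in any fixed proper subspace with probability zero, and $4m+2$ independent non-zero updates span almost surely. We have $C\ge4m+2$, and the first $4m+2$ updates are all non-zero except with probability $O(me^{-m/2})<0.1$. □

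## D PROOF OF THEOREM 3

*The function.* Split the layers into two groups with at least $d/3$ coordinates each, and choose an even $n\in[d/4,d/3]$. The function depends on $x\in\mathbb R^{n/2}$ in the first group and on $y\in\mathbb R^n$ in the second.

Let $\Gamma$ be an $(n/2)\times n$ standard Gaussian matrix, and let the columns of $U$ be an orthonormal basis of $V=\ker\Gamma$. Put $J=\lfloor n/4\rfloor$, $\gamma=n^{-2}$ and $\eta=4\varepsilon\sqrt n$. Define
$$f(x,y)=\tfrac12\max\Big\{\|y-Ux\|_\infty-\eta n,\ \ \eta\max_{0\le j<J}\big(\langle v_j,y\rangle-j\gamma\big)\Big\}.$$
Here $v_j$ is the rounding of a unit vector $u_j\in V$ to the grid of mesh $\gamma/(5n)$. Thus $|\langle v_j-u_j,y\rangle|\le\gamma/10$ on the cube. The function is convex and $1$-Lipschitz, and it has at most $3n$ affine pieces. The oracle returns the gradient of the first maximal piece in a fixed order.

*Choosing the pieces.* Start with any unit $u_0\in V$. Call a query *close* if $\|y-Ux\|_\infty\le2\eta n$. *Mark* a close query if its $y$ is at distance more than $\gamma/10$ from the span of the previously marked vectors.

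When the $j$-th vector $y_j$ is marked and $j<J$, choose a unit $u_j\in V$ orthogonal to $y_1,\dots,y_j$ and to $u_0,\dots,u_{j-1}$. This is possible because $2j<n/2$. Then answer the query using the pieces defined so far. Stop if a $J$-th vector is marked. If this has not happened after $T$ queries, complete the orthonormal family $(u_j)$ within $V$, orthogonally to all marked vectors.

*Fewer than $J$ marks suffice.* At a query that is not close, the first term of the maximum exceeds $\eta n$ and dominates every other piece.

Consider a close query answered when $j$ vectors have been marked. Its $y$ lies within $\gamma/10$ of their span, so $|\langle v_l,y\rangle|\le\gamma/5$ for all $l\ge j$. Piece $j$ therefore strictly exceeds all later pieces. It follows that every answer agrees with the oracle of the final $f$, and that $f\ge-\eta J\gamma/2$ at every query.

At $y^\star=-J^{-1/2}\sum_ju_j$ and $x^\star=U^\top y^\star$, we have $f\le\frac\eta2(-J^{-1/2}+\gamma/10)$. Every query is thus suboptimal by at least $\frac\eta2(2/\sqrt n-1/n)\ge2\varepsilon$.

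*$J$ marks are unlikely.* The queries of the second group and the marked vectors are determined by four items: the public bits, the maximal piece in each round, the vectors $v_j$, and the set of marked rounds. For large $n$, there are at most $2^B(6n)^Tn^{4nJ}$ possibilities.

Fix one that can occur. It determines vectors $y_1,\dots,y_J$ that do not depend on $\Gamma$, each at distance more than $\gamma/10$ from the span of its predecessors. If it does occur, each $y_j$ lies within $2\eta n^{3/2}$ of $V$. When $\|\Gamma\|\le3\sqrt n$, this forces $\|\Gamma y_j\|\le6\eta n^2$ for all $j$.

Given $\Gamma y_1,\dots,\Gamma y_{j-1}$, the $n/2$ coordinates of $\Gamma y_j$ are independent Gaussians with standard deviation at least $\gamma/10$. The probability that $\|\Gamma y_j\|\le6\eta n^2$ for all $j$ is therefore at most $(50\eta n^4)^{nJ/2}\le\varepsilon^{nJ/4}$, using $\varepsilon\le d^{-K}$. Hence $J$ vectors are marked with probability at most
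$$2e^{-n/2}+2^B(6n)^Tn^{4nJ}\varepsilon^{nJ/4}\ \le\ 2e^{-n/2}+2^Bd^{2T}\varepsilon^{nJ/8}.$$
This is less than one for small $c$, because $nJ=\Omega(d^2)$. Some $\Gamma$ therefore yields fewer than $J$ marks, and it gives the required function. □

*The matching upper bound.* Run the method of Proposition 2 from the cube, cutting with negative subgradients rounded to Euclidean accuracy $\varepsilon/(8\sqrt d)$. Until an $\varepsilon$-optimal point is queried, every cut preserves the copy of the cube shrunk by the factor $\varepsilon/(8\sqrt d)$ towards a minimiser. For $\varepsilon\le d^{-K}$, there are thus $O(d\log(1/\varepsilon))$ cuts of $O(d\log(1/\varepsilon))$ bits each. With bandwidth $b\le d$, they take $O(d^2\log^2(1/\varepsilon)/b)$ rounds.
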